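# A Short Proof of Superlinear Convergence of the Semi-Smooth Newton Method for the Regularized Signorini Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-smooth Newton method of Ito and Kunisch for the regularized scalar Signorini problem is analyzed, for a fixed regularization parameter, without the calculus of Newton derivatives. Each step multiplies the error by at most a constant times the fourth root of the measure of an exceptional set. If the slope $\delta$ assigned to the max-function at zero lies in $[0,1]$, then after the first step these sets are pairwise disjoint. This gives superlinear convergence from every initial guess, with an explicit rate. For arbitrary $\delta\ge0$ the same estimate gives local superlinear convergence.

**Keywords** Signorini problem, semi-smooth Newton method, primal-dual active set strategy, global superlinear convergence.

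## 1 Introduction

The purpose of this note is to simplify the convergence analysis of a Newton type method for the Signorini problem

$$(Sig)\qquad\begin{cases}\min\ \frac12\int_\Omega|\nabla u|^2-\int_{\Gamma_N}qu-\int_\Omega fu\\ \text{over } u\in H^1(\Omega)\text{ with } u=0\text{ on }\Gamma_D\text{ and } u\le\psi\text{ on }\Gamma.\end{cases}$$

Ito and Kunisch [IK2] replace the constraint by the equation $\lambda=\max(0,\bar\lambda+c(u-\psi))$ for the boundary force $\lambda$. Here $c>0$, and $\bar\lambda$ is a shift. Their main result, [IK2, Theorem 3.2], is that the semi-smooth Newton method for this equation converges locally superlinearly. Its proof combines four ingredients: Newton differentiability of the max-operator between two different Lebesgue spaces [HIK, U], a chain rule, a uniform bound for the inverses of the generalized gradients, and an abstract Newton theorem. Global convergence, [IK2, Theorem 3.3], is proved separately, by monotonicity and a passage to the limit as in [IK1]. A shorter route to the differentiability result, based on continuity of superposition operators, is due to Schiela [S].

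We obtain both theorems from one inequality,

$$\|\lambda_{k+1}-\lambda_c\|_{L^2(\Gamma)}\le C\,|E_k|^{1/4}\,\|\lambda_k-\lambda_c\|_{L^2(\Gamma)}.$$

Here $\lambda_c$ solves the regularized equation, $C$ depends on $c$, and $E_k\subset\Gamma$ is the set where the $k$-th linearization of the max-function is wrong both at the next iterate and at the solution.

Let $\delta$ be the slope assigned to the max-function at zero. If $0\le\delta\le1$, the iterates decrease after the first step, so that a point belongs to at most one of $E_1,E_2,\dots$. Hence $\sum_{k\ge1}|E_k|\le|\Gamma|$, and superlinear convergence from every initial guess follows at once. No differentiability, neighborhood of the solution or subsequence is involved. This case contains the value $\delta=0$ used in the algorithm of [IK2]. The statement of [IK2, Theorem 3.2] also admits $\delta>1$. For every $\delta\ge0$, Chebyshev's inequality applied to $E_k$ gives the local result. Neither argument needs the hypotheses on $\bar\lambda$ made in [IK2], beyond $\bar\lambda\in L^2(\Gamma)$.

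Several of the ingredients are known. Monotonicity of the iterates and energy estimates of the kind used below occur in [IK1, IK2]. The level set splitting in our local proof is the one underlying the differentiability results of [HIK, U]. In finite dimensions, monotonicity of the active sets is a familiar way to prove finite termination, see e.g. [BC, BS, FV]. Our argument is the analogue with measures in place of cardinalities. We have not found it, or the resulting rate, in the literature. The unregularized method behaves differently, see [PH], and is not considered here.

Section 2 fixes the setting and, for completeness, treats the limit $c\to\infty$. The Newton method is analyzed in Section 3. Since the algorithm is unchanged, we refer to [IK2] for numerical tests.

## 2 Problem formulation and feasible approximation

As in [IK2], $\Omega\subset\mathbb R^2$ is a rectangle with lateral sides $\Gamma_D$, top $\Gamma_N$ and bottom $\Gamma$. The data are $f\in L^2(\Omega)$, $q\in L^2(\Gamma_N)$, and the trace $\psi$ on $\Gamma$ of an $H^1(\Omega)$ function vanishing on $\Gamma_D\cup\Gamma_N$. We set

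$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\},\qquad a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad \ell(v)=\int_\Omega fv+\int_{\Gamma_N}qv.$$

The inner product and norm of $L^2(\Gamma)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$, and the measure of $E\subset\Gamma$ by $|E|$. We write $t^+=\max(0,t)$. Pointwise statements hold almost everywhere.

We use the following standard facts. The space $V$ is a Hilbert space with norm $\|v\|_V=a(v,v)^{1/2}$. If $v\in V$, then $v^+\in V$, its trace is the positive part of the trace of $v$, and $a(v,v^+)=\|v^+\|_V^2$. The traces of elements of $V$ are dense in $L^2(\Gamma)$, and there is a constant $\kappa=\kappa(\Omega)$ such that

$$\|v\|\le\kappa\|v\|_V,\qquad\|v\|_{L^4(\Gamma)}\le\kappa\|v\|_V\qquad\text{for all }v\in V.\tag{2.1}$$

Fix $c>0$ and $\bar\lambda\in L^2(\Gamma)$. For $\lambda\in L^2(\Gamma)$ define $u(\lambda)\in V$ and $w(\lambda)\in L^2(\Gamma)$ by

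$$a(u(\lambda),v)+(\lambda,v)=\ell(v)\quad\text{for all }v\in V,\qquad w(\lambda)=\bar\lambda+c\,(u(\lambda)|_\Gamma-\psi).\tag{2.2}$$

For $\lambda,\mu\in L^2(\Gamma)$ we have

$$a(u(\lambda)-u(\mu),v)=-(\lambda-\mu,v)\qquad\text{for all }v\in V.\tag{2.3}$$

Choosing $v=u(\lambda)-u(\mu)$ and using (2.1) gives

$$\|u(\lambda)-u(\mu)\|_V\le\kappa\|\lambda-\mu\|,\qquad\|w(\lambda)-w(\mu)\|_{L^p(\Gamma)}\le c\kappa^2\|\lambda-\mu\|\quad(p=2,4).\tag{2.4}$$

The regularized problem is

$$\min_{u\in V}\ \tfrac12a(u,u)-\ell(u)+\tfrac1{2c}\big\|(\bar\lambda+c(u-\psi))^+\big\|^2 .$$

The functional is strictly convex, coercive and differentiable. Its unique minimizer $u_c$ is therefore characterized by

$$u_c=u(\lambda_c),\qquad\lambda_c=w_c^+,\qquad\text{where } w_c=w(\lambda_c).\tag{2.5}$$

The rest of this section is not needed in Section 3. It recovers [IK2, Theorem 2.1] by standard penalty estimates. Let $u^*$ be the solution of $(Sig)$. Its multiplier $\lambda^*$ is given by $\langle\lambda^*,v\rangle=\ell(v)-a(u^*,v)$ for $v\in V$. Let $\bar u\in V$ minimize the functional in $(Sig)$ subject to $u=\psi$ on $\Gamma$. The condition imposed on the shift in [IK2] is $\bar\lambda\ge0$ and $\bar\lambda+\partial\bar u/\partial n\ge0$ on $\Gamma$, that is,

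$$\bar\lambda\ge0,\qquad a(\bar u,v)+(\bar\lambda,v)\ge\ell(v)\quad\text{for all }v\in V\text{ with }v\ge0\text{ on }\Gamma.\tag{2.6}$$

**Theorem 2.1.** *Assume (2.6). Then $u_c\le\psi$ and $0\le\lambda_c\le\bar\lambda$ on $\Gamma$, and $\|u_c-u^*\|_V\le\|\bar\lambda\|/(2\sqrt c)$. Moreover $\lambda^*\in L^2(\Gamma)$, and $\lambda_c\rightharpoonup\lambda^*$ weakly in $L^2(\Gamma)$ as $c\to\infty$.*

*Proof.* Let $v=(u_c-\bar u)^+$. At points of $\Gamma$ where $v>0$ we have $u_c>\psi$, and hence $\lambda_c\ge\bar\lambda$. By (2.2) and (2.6),

$$\|v\|_V^2=a(u_c-\bar u,v)\le(\bar\lambda-\lambda_c,v)\le0.$$

Thus $u_c\le\psi$ on $\Gamma$, which implies $0\le\lambda_c\le\bar\lambda$. Since $u_c$ is feasible, $a(u^*,u_c-u^*)\ge\ell(u_c-u^*)$, and so

$$\|u_c-u^*\|_V^2\le(\lambda_c,u^*-u_c)\le(\lambda_c,\psi-u_c)=\tfrac1c(\lambda_c,\bar\lambda-\lambda_c)\le\tfrac1{4c}\|\bar\lambda\|^2.$$

Consequently $(\lambda_c,v)=\ell(v)-a(u_c,v)\to\langle\lambda^*,v\rangle$ for every $v\in V$. The last assertion follows because $\{\lambda_c\}$ is bounded in $L^2(\Gamma)$ and traces are dense. $\square$

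## 3 Semi-smooth Newton method for the regularized problem

Throughout this section $c>0$ and $\bar\lambda\in L^2(\Gamma)$ are fixed and arbitrary. By (2.5), $\lambda_c$ is the unique zero of

$$F:L^2(\Gamma)\to L^2(\Gamma),\qquad F(\lambda)=\lambda-w(\lambda)^+.$$

For $\delta\ge0$, the generalized gradient of the max-function is

$$G(t)=\begin{cases}1&\text{if }t>0,\\ \delta&\text{if }t=0,\\ 0&\text{if }t<0.\end{cases}$$

Clearly $t^+=G(t)\,t$. If $G(s)\,t\ne t^+$, then $t\neq0$ and $G(s)\ne G(t)$. Hence, for real $s$ and $t$,

$$G(s)\,t\ne t^+\quad\Longrightarrow\quad t<0\le s\ \text{ or }\ s\le0<t.\tag{3.1}$$

Given an iterate $\lambda_k\in L^2(\Gamma)$, we write

$$u_k=u(\lambda_k),\qquad w_k=w(\lambda_k),\qquad g_k=G(w_k),\qquad\varepsilon_k=\|\lambda_k-\lambda_c\|.$$

Since $w(\cdot)$ is affine, the Newton step for $F$ reads $\lambda_{k+1}-\lambda_k-g_k(w_{k+1}-w_k)=-F(\lambda_k)$. Because $w_k^+=g_kw_k$, this is

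$$\lambda_{k+1}=g_k\,w_{k+1}.\tag{3.2}$$

Equivalently, $u_{k+1}\in V$ solves

$$a(u_{k+1},v)+\big(g_k(\bar\lambda+c(u_{k+1}-\psi)),v\big)=\ell(v)\qquad\text{for all }v\in V,\tag{3.3}$$

and $\lambda_{k+1}=g_k(\bar\lambda+c(u_{k+1}-\psi))$. As $g_k$ is bounded and nonnegative, the step is well defined by the Lax–Milgram lemma. We call the convergence *superlinear* if $\varepsilon_k\to0$ and $\varepsilon_{k+1}\le\eta_k\varepsilon_k$ with $\eta_k\to0$.

The analysis rests on the sets

$$E_k=\{x\in\Gamma:\ g_kw_{k+1}\ne w_{k+1}^+\ \text{ and }\ g_kw_c\ne w_c^+\}.$$

By (3.1) with $s=w_k$ and $t=w_c$,

$$0<|w_c|\le|w_k-w_c|\qquad\text{on }E_k.\tag{3.4}$$

**Proposition 3.1.** *Let $\delta\ge0$, $M=\max(1,\delta)$ and $C=cM\kappa^2(1+cM\kappa^2)$. Then*

$$\varepsilon_{k+1}\le C\,|E_k|^{1/4}\,\varepsilon_k\qquad\text{for all }k\ge0.$$

*Proof.* Let $e=u_{k+1}-u_c$, so that $w_{k+1}-w_c=ce$ on $\Gamma$. We split

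$$\lambda_{k+1}-\lambda_c=g_kw_{k+1}-w_c^+=c\,\theta e+r,\qquad0\le\theta\le M,\tag{3.5}$$

as follows. Where $g_kw_{k+1}=w_{k+1}^+$, take $r=0$ and let $\theta\in[0,1]$ be the difference quotient of $t\mapsto t^+$ between $w_c$ and $w_{k+1}$, with $\theta=0$ if these coincide. Elsewhere take $\theta=g_k$ and $r=g_kw_c-w_c^+$.

Then $r=0$ outside $E_k$, and $|r|\le M|w_c|\le M|w_k-w_c|$ on $E_k$ by (3.4). Hölder's inequality and (2.4) yield

$$\|r\|\le M|E_k|^{1/4}\|w_k-w_c\|_{L^4(\Gamma)}\le cM\kappa^2|E_k|^{1/4}\varepsilon_k.$$

By (2.3) and (3.5),

$$\|e\|_V^2=-(c\,\theta e+r,e)\le-(r,e)\le\kappa\|r\|\,\|e\|_V.$$

Hence $\|e\|\le\kappa^2\|r\|$, and (3.5) gives $\varepsilon_{k+1}\le(1+cM\kappa^2)\|r\|$. $\square$

**Proposition 3.2.** *Let $0\le\delta\le1$. Then $u_{k+1}\le u_k$ for $k\ge1$, and the sets $E_1,E_2,\dots$ are pairwise disjoint.*

*Proof.* Let $k\ge1$ and $d=u_{k+1}-u_k$. Since $0\le g_{k-1}\le1$, we have $\lambda_k=g_{k-1}w_k\le w_k^+=g_kw_k$. Subtracting this from (3.2) gives $\lambda_{k+1}-\lambda_k\ge c\,g_kd$, and by (2.3)

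$$\|d^+\|_V^2=-(\lambda_{k+1}-\lambda_k,d^+)\le-c\,(g_kd,d^+)\le0.$$

Thus $d\le0$ and $w_{k+1}\le w_k$. Now (3.1) shows that $w_{k+1}<0\le w_k$ on $E_k$. For a nonincreasing sequence this can happen for at most one index $k$. $\square$

The main result is an immediate consequence.

**Theorem 3.1.** *Let $0\le\delta\le1$. For every $\lambda_0\in L^2(\Gamma)$, the Newton iterates $\lambda_k$ converge superlinearly to $\lambda_c$ in $L^2(\Gamma)$, and $u_k\to u_c$ in $H^1(\Omega)$. With $C=c\kappa^2(1+c\kappa^2)$,*

$$\|\lambda_{k+1}-\lambda_c\|\le\Big(\frac{C^4|\Gamma|}{k}\Big)^{k/4}\|\lambda_1-\lambda_c\|\qquad\text{for all }k\ge1.\tag{3.6}$$

*Proof.* By Proposition 3.2, $\sum_{k\ge1}|E_k|\le|\Gamma|$. Hence the factors $C|E_k|^{1/4}$ in Proposition 3.1 tend to zero. By the inequality of arithmetic and geometric means, $|E_1|\cdots|E_k|\le(|\Gamma|/k)^k$, which gives (3.6). Convergence of $u_k$ follows from (2.4). $\square$

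Theorem 3.1 contains [IK2, Theorem 3.2] for $\delta\le1$. The next theorem covers all values of $\delta$, and uses only Proposition 3.1 and (3.4).

**Theorem 3.2.** *For every $\delta\ge0$ there is $\rho>0$ such that the Newton iterates converge superlinearly to $\lambda_c$ in $L^2(\Gamma)$ whenever $\|\lambda_0-\lambda_c\|\le\rho$.*

*Proof.* By (3.4), at each point of $E_k$ either $0<|w_c|\le\sqrt{\varepsilon_k}$ or $|w_k-w_c|>\sqrt{\varepsilon_k}$. Chebyshev's inequality and (2.4) give

$$|E_k|\le\omega(\varepsilon_k),\qquad\text{where }\ \omega(\varepsilon)=\big|\{0<|w_c|\le\sqrt\varepsilon\,\}\big|+c^2\kappa^4\varepsilon.$$

This also holds if $\varepsilon_k=0$, since then $|E_k|=0$. The function $\omega$ is nondecreasing. It tends to zero as $\varepsilon\downarrow0$, because the sets in its definition decrease to the empty set. Choose $\rho>0$ with $C\omega(\rho)^{1/4}\le\frac12$. Proposition 3.1 and induction give $\varepsilon_k\le2^{-k}\rho$, and therefore $C|E_k|^{1/4}\to0$. $\square$

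For $\delta=0$, iteration (3.3) is the active set strategy of [IK2], where it is started from $u_0=\bar u$.

**Primal-dual active set algorithm**

(i) Choose $u_0\in V$ and set $k=0$.

(ii) Set $\mathcal A_k=\{x\in\Gamma:\bar\lambda+c(u_k-\psi)>0\}$ and $g_k=\chi_{\mathcal A_k}$.

(iii) Solve (3.3) for $u_{k+1}$, and set $\lambda_{k+1}=g_k(\bar\lambda+c(u_{k+1}-\psi))$.

(iv) Increase $k$ by one and return to (ii).

The following statement contains [IK2, Theorem 3.3].

**Corollary 3.1.** *For every $u_0\in V$, the iterates of the algorithm satisfy $(u_k,\lambda_k)\to(u_c,\lambda_c)$ in $H^1(\Omega)\times L^2(\Gamma)$. The convergence of $\lambda_k$ is superlinear, and (3.6) holds.*

*Proof.* From $k=1$ on, the algorithm is the Newton iteration with $\delta=0$. The proof of Theorem 3.1 uses the initial step only through the relation $\lambda_1=g_0w_1$ with $0\le g_0\le1$, which holds here. $\square$

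**Remark 3.1.** *The factor in (3.6) does not depend on $f$, $q$, $\psi$, $\bar\lambda$ or the initial guess, and no strict complementarity is required. It does depend on $c$, and no rate uniform in $c$ is asserted. For $\delta>1$ we assert only local convergence, as does [IK2].*
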